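# A SHORT PROOF OF THE SPECTRAL BOUNDS FOR THE k-DENSITY OF A WEIGHTED GRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bolla and Molnár-Sáska bounded the $k$-density of a connected weighted graph from below by $\sum_{l=1}^{k-1}\lambda_l$, the sum of the $k-1$ smallest positive eigenvalues of the weighted Laplacian. They bounded it from above by $c^2\sum_{l=1}^{k-1}\lambda_l$ when the spectral representatives of the vertices form $k$ well-separated clusters of sufficiently small diameter $\varepsilon$. We prove the upper bound from the triangle inequality and the fact that a square matrix and its transpose have the same singular values. The proof needs only $\varepsilon<1$, and it replaces $c^2$ by $(1-\varepsilon)^{-2}$, which is never larger. A separate argument lowers the factor to $(1-\varepsilon)^{-1}$, and this is best possible for $k=2$ and $\varepsilon\le 2/3$.

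## 1. Introduction

Throughout, $G=(V,\mathbf W)$ is a connected weighted graph on $V=\{1,\dots,n\}$. The weights $w_{ij}=w_{ji}$ are nonnegative, $w_{ii}=0$, and $\sum_{i,j}w_{ij}=1$. Write $d_i=\sum_j w_{ij}$, $\mathbf D=\operatorname{diag}(d_1,\dots,d_n)$, and

$$\operatorname{Vol}(U)=\sum_{i\in U}d_i,\qquad w(U,U')=\sum_{i\in U}\sum_{j\in U'}w_{ij}.$$

The indicator of $U$ is $\chi_U$. Functions on $V$ carry the inner product $\langle f,g\rangle=\sum_i d_if(i)g(i)$ and its norm $\|\cdot\|$. As the $d_i$ add up to 1, we have $\|f\|\le\max_i|f(i)|$. The Euclidean norm is denoted by $|\cdot|$.

The operator $\Delta=\mathbf I_n-\mathbf D^{-1}\mathbf W$ is self-adjoint for this inner product and is similar to the weighted Laplacian $\mathbf I_n-\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$. Let $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$ be its eigenvalues, with orthonormal eigenfunctions $f_0=1,f_1,\dots,f_{n-1}$. Every function $g$ satisfies

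$$Q(g):=\sum_{i<j}w_{ij}\big(g(i)-g(j)\big)^2=\langle\Delta g,g\rangle=\sum_{l=0}^{n-1}\lambda_l\langle g,f_l\rangle^2. \tag{1.1}$$

Fix $2\le k\le n$. The following three notions will be compared.

**(a)** *Representatives.* The optimal $k$-dimensional representative of vertex $j$ is $\mathbf x_j=(f_0(j),\dots,f_{k-1}(j))^T$. Orthonormality and (1.1) give

$$\sum_j d_j(\mathbf t^T\mathbf x_j)^2=|\mathbf t|^2\quad(\mathbf t\in\mathbb R^k),\qquad \sum_{i<j}w_{ij}|\mathbf x_i-\mathbf x_j|^2=\sum_{l=1}^{k-1}\lambda_l. \tag{1.2}$$

**(b)** *The Cheeger constant.* This is the minimum $h$ of $w(U,\bar U)/\operatorname{Vol}(U)$ over the sets with $0<\operatorname{Vol}(U)\le1/2$.

**(c)** *The $k$-density.* For a partition $P=(V_1,\dots,V_k)$ into nonempty clusters of volumes $p_1,\dots,p_k$, put

$$\rho(P)=\sum_{a<b}\Big(\frac1{p_a}+\frac1{p_b}\Big)w(V_a,V_b)=\sum_{a}\frac{w(V_a,\bar V_a)}{p_a}.$$

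The $k$-density $\rho_k$, also called the minimum normalized $k$-way cut, is the least value of $\rho(P)$. The *diameter* of $P$ is the largest distance $|\mathbf x_i-\mathbf x_j|$ with $i,j$ in the same cluster.

Our purpose is to give a short proof of the main result of Bolla and Molnár-Sáska [1, Theorem 4.1], which compares **(a)** and **(c)**. Their proof of the upper bound decomposes the covariance matrix of the representatives and applies Weyl's perturbation theorem. It then finds the rotation that best fits an orthogonal frame to the cluster centers, and estimates the error by a Taylor expansion. Finally it has to pass from the centers to individual representatives. In Section 3 we work with one arbitrary representative of each cluster instead, and none of these steps is needed.

The closest other result we know is that of Hofmeyr [5, Proposition 5]. He shows that if the rows of an $n\times k$ matrix with orthonormal columns lie within $\varepsilon<(3nk^2)^{-1}$ of $k$ points, then these points obey a separation estimate. Like [1], he scales the points by the square roots of the cluster sizes and approximates the resulting square matrix by an orthogonal one. We keep this scaling. Selecting one vertex from each cluster to obtain a square block of the eigenvector matrix is familiar from Perron cluster analysis [3]. Under a spectral gap assumption, the separation of cluster centers is studied by Peng, Sun and Zanetti [8]. Kenter and Radcliffe [6] give other bounds linear in the eigenvalues, involving maximum norms of eigenvectors.

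Section 2 records a condensed form of the known proof of the other theorem of [1], on **(b)**. Section 3 contains the whole proof of the main theorem. Section 4 is a supplement on the best constant. The three sections are independent of one another.

## 2. The Cheeger constant and $\lambda_1$

The next statement is [1, Theorem 3.2]. The argument is that of Mohar [7] and Chung [2], with the Cauchy–Schwarz step written as a triangle inequality in the plane.

**Theorem 2.1.** *For a connected weighted graph, $\lambda_1/2\le h\le\min\{1,\sqrt{2\lambda_1}\}$. If $\lambda_1\le1$, then $h\le\sqrt{\lambda_1(2-\lambda_1)}$.*

**Proof.** *Lower bound.* Let $U$ attain $h$. The function $\chi_U-\operatorname{Vol}(U)$ is orthogonal to $f_0$, so (1.1) gives $w(U,\bar U)\ge\lambda_1\operatorname{Vol}(U)\operatorname{Vol}(\bar U)\ge\lambda_1\operatorname{Vol}(U)/2$.

*Upper bound.* Since $w(U,\bar U)\le\operatorname{Vol}(U)$, we have $h\le1$. Hence we may assume that $r=1-\lambda_1\ge0$. Choose the sign of $f_1$ so that $\operatorname{Vol}\{f_1>0\}\le1/2$, and let $g$ be $\max\{f_1,0\}$ scaled to norm 1. The eigenvalue equation gives $\sum_jw_{ij}g(j)\ge rd_ig(i)$ wherever $g(i)>0$. Therefore, with $U_t=\{g^2>t\}$,

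$$\sum_{i,j}w_{ij}g(i)g(j)\ge r,\qquad \frac12\sum_{i,j}w_{ij}|g(i)^2-g(j)^2|=\int_0^\infty w(U_t,\bar U_t)\,dt\ge h\int_0^\infty\operatorname{Vol}(U_t)\,dt=h.$$

The plane vector $\mathbf v_{ij}=\big(g(i)g(j),\,\tfrac12|g(i)^2-g(j)^2|\big)$ has length $\tfrac12(g(i)^2+g(j)^2)$. Thus

$$\sqrt{r^2+h^2}\le\Big|\sum_{i,j}w_{ij}\mathbf v_{ij}\Big|\le\sum_{i,j}w_{ij}|\mathbf v_{ij}|=1,$$

and so $h^2\le\lambda_1(2-\lambda_1)\le2\lambda_1$. □

## 3. The $k$-density and the sum of the smallest eigenvalues

**Theorem 3.1.** *For a connected weighted graph,*

$$\sum_{l=1}^{k-1}\lambda_l\le\rho_k.$$

*If a $k$-partition $P$ has diameter at most $\varepsilon<1$, then*

$$\rho_k\le\rho(P)\le\frac1{(1-\varepsilon)^2}\sum_{l=1}^{k-1}\lambda_l.$$

**Proof.** *Lower bound.* This is the usual argument for Ky Fan's principle [4]. For any $k$-partition $P$, the functions $g_a=\chi_{V_a}/\sqrt{p_a}$ are orthonormal. So the numbers $m_l=\sum_a\langle g_a,f_l\rangle^2$ lie in $[0,1]$ and add up to $k$. By (1.1),

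$$\rho(P)=\sum_aQ(g_a)=\sum_{l=0}^{n-1}m_l\lambda_l.$$

Among all such weights $m_l$, the last sum is smallest when $m_0=\dots=m_{k-1}=1$.

*Upper bound.* From each cluster $V_a$ pick any vertex, and call its representative $\mathbf z_a$. Form the $k\times k$ matrix

$$\mathbf Z=(\sqrt{p_1}\,\mathbf z_1,\dots,\sqrt{p_k}\,\mathbf z_k).$$

Let $\mathbf t\in\mathbb R^k$ be a unit vector. By (1.2), the function $j\mapsto\mathbf t^T\mathbf x_j$ has norm 1. The function equal to $\mathbf t^T\mathbf z_a$ on each $V_a$ has norm $|\mathbf Z^T\mathbf t|$. The two functions differ by at most $\varepsilon$ at every vertex, so the triangle inequality gives

$$|\mathbf Z^T\mathbf t|\ge1-\varepsilon.$$

As $\mathbf Z$ is square, it has the same smallest singular value as $\mathbf Z^T$. Hence $|\mathbf Z\mathbf s|\ge(1-\varepsilon)|\mathbf s|$ for all $\mathbf s\in\mathbb R^k$.

Take $\mathbf s=\mathbf e_a/\sqrt{p_a}-\mathbf e_b/\sqrt{p_b}$, where $\mathbf e_a,\mathbf e_b$ are distinct coordinate vectors. Then $\mathbf Z\mathbf s=\mathbf z_a-\mathbf z_b$. Since the vertices were picked arbitrarily,

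$$|\mathbf x_i-\mathbf x_j|^2\ge(1-\varepsilon)^2\Big(\frac1{p_a}+\frac1{p_b}\Big)\qquad(i\in V_a,\ j\in V_b,\ a\ne b). \tag{3.1}$$

Multiply by $w_{ij}$ and sum over the edges between different clusters. By (1.2), this gives $\sum_{l=1}^{k-1}\lambda_l\ge(1-\varepsilon)^2\rho(P)$. □

The upper bound in the form stated in [1] follows at once.

**Corollary 3.2** (Bolla and Molnár-Sáska). *Suppose that the representatives of a connected weighted graph form $k$ well-separated clusters with maximum diameter $\varepsilon\le\min\{1/\sqrt{2k},\sqrt2\min_a\sqrt{p_a}\}$. Then*

$$\rho_k\le c^2\sum_{l=1}^{k-1}\lambda_l,\qquad\text{where}\quad c=1+\frac{\varepsilon c'}{\sqrt2-\varepsilon c'},\quad c'=\frac1{\min_a\sqrt{p_a}},$$

*and $c$ is read as $\infty$ if $\varepsilon c'=\sqrt2$.*

**Proof.** Here $\varepsilon\le1/2$, so Theorem 3.1 applies. Some cluster has volume at most $1/2$, whence $c'\ge\sqrt2$ and $c=(1-\varepsilon c'/\sqrt2)^{-1}\ge(1-\varepsilon)^{-1}$. □

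The separation of the clusters was not used, and in fact it is automatic. By (3.1), representatives from different clusters are at least $2(1-\varepsilon)$ apart, which exceeds $\varepsilon$ whenever $\varepsilon<2/3$.

## 4. The best constant

The proof above used nothing about the representatives except (1.2). The eigenvalue equation allows us to remove the square from the constant.

**Theorem 4.1.** *If a $k$-partition $P$ of a connected weighted graph has diameter at most $\varepsilon<1$, then*

$$\rho(P)\le\frac1{1-\varepsilon}\sum_{l=1}^{k-1}\lambda_l.$$

*For $k=2$ and each $0<\varepsilon\le2/3$, the factor cannot be decreased, even with $\rho_2$ in place of $\rho(P)$.*

**Proof.** *The inequality.* Let $F$ be the span of $f_0,\dots,f_{k-1}$, and let $S$ be the space of functions constant on each cluster. Pick one vertex in each cluster. For $f\in F$, let $\hat f\in S$ agree with $f$ at these vertices, and let $\bar f$ be the orthogonal projection of $f$ onto $S$.

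Writing $f(j)=\mathbf t^T\mathbf x_j$ with $|\mathbf t|=\|f\|$, we see that $\|\hat f-f\|\le\varepsilon\|f\|$. Squaring and applying Pythagoras' theorem on both sides yields

$$\|\hat f-\bar f\|^2+(1-\varepsilon^2)\|f-\bar f\|^2\le\varepsilon^2\|\bar f\|^2. \tag{4.1}$$

In particular, $\bar f=0$ forces $f=0$. Since $\dim F=\dim S$, there is a basis $\varphi_1,\dots,\varphi_k$ of $F$ with $\bar\varphi_a=\chi_{V_a}/p_a$.

Inequality (4.1) also gives $\|\hat f-\bar f\|\le\varepsilon\|\bar f\|$, and hence $\langle\hat f,\bar f\rangle\ge(1-\varepsilon)\|\bar f\|^2$. Apply this to $f=\varphi_a-\varphi_b$, $a\neq b$, with any $i\in V_a$ and $j\in V_b$ among the picked vertices:

$$(\varphi_a-\varphi_b)(i)-(\varphi_a-\varphi_b)(j)\ge(1-\varepsilon)\Big(\frac1{p_a}+\frac1{p_b}\Big). \tag{4.2}$$

Now $\Delta$ maps $F$ into itself, and $\langle\varphi_a,\chi_{V_b}\rangle=\delta_{ab}$. Computing the trace of $\Delta$ on $F$ in the basis $(\varphi_a)$, we get

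$$\sum_{l=1}^{k-1}\lambda_l=\sum_a\langle\Delta\varphi_a,\chi_{V_a}\rangle=\sum_a\sum_{i\in V_a}\sum_{j\notin V_a}w_{ij}\big(\varphi_a(i)-\varphi_a(j)\big),$$

because the terms with $i,j\in V_a$ cancel in pairs. An edge between $i\in V_a$ and $j\in V_b$ occurs twice in this sum, and its total contribution is $w_{ij}$ times the left side of (4.2). The sum is therefore at least $(1-\varepsilon)\rho(P)$.

*Sharpness.* Fix $0<\theta<\varepsilon$. Take the path on $1,\dots,6$ whose consecutive edge weights are proportional to

$$1,\quad \frac\eta\theta,\quad \frac\eta{2-2\theta},\quad \frac\eta\theta,\quad 1,$$

and let $\eta\to0$. Put $P=(\{1,2,3\},\{4,5,6\})$. For small $\eta$ the middle edge is the lightest, as $\theta<2/3$. Every 2-partition cuts an edge and has $1/p_1+1/p_2\ge4$, so $\rho_2=\rho(P)=4w_{34}$.

By the lower bound for $h$ in Theorem 2.1, $Q(f_1)=\lambda_1=O(\eta)$. Hence the differences of $f_1$ along all edges stay bounded, and those along the two outer edges tend to 0. The degrees of $1,2,5,6$ tend to $1/4$, and $f_1$ has mean 0 and norm 1. So, with a suitable sign, $f_1(1),f_1(2)\to1$ and $f_1(5),f_1(6)\to-1$. The eigenvalue equations at vertices 3 and 4, divided by $\eta$, then give $f_1(3)\to1-\theta$ and $f_1(4)\to\theta-1$. Thus the diameter of $P$ tends to $\theta$ and is eventually below $\varepsilon$.

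Finally, summing the eigenvalue equations over $\{1,2,3\}$ gives

$$\lambda_1\sum_{i\le3}d_if_1(i)=w_{34}\big(f_1(3)-f_1(4)\big).$$

The sum on the left tends to $1/2$, so $\rho_2/\lambda_1\to1/(1-\theta)$. Since $\theta$ can be arbitrarily close to $\varepsilon$, the claim follows. □
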